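# The exact selection threshold for penalized regression against heteroscedastic idiosyncratic factors

Claude

*Autonomous unpublished manuscript*

Penalized regression against idiosyncratic factors estimated by maximum likelihood has been studied for $p=o(n)$, where $p$ is the number of covariates and $n$ is the sample size. In this paper, the smallest signal that allows consistent selection in this model is determined, including the constant. With $d$ relevant covariates, the threshold for the standardized coefficients is $\tau(\sqrt{2\log p}+\sqrt{2\log d})/\sqrt n$, where $\tau^2$ is the error variance plus an explicit term due to the latent factors. Below the threshold, no method is uniformly consistent. Above it, an iterated adaptive LASSO based on maximum likelihood factor scores is sign consistent for pervasive factors when $d=o(p)$ and $d\log(ep/d)=o(n)$, under a mild bound on the factor effect. A corrected procedure attains the same threshold without that bound and for weak factors. It is also shown that, under heteroscedasticity, regression based on principal components can fail for all tuning parameters at signals far above the threshold.

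**AMS 2000 subject classifications:** Primary 62J07, 62C20; secondary 62H25.

**Keywords and phrases:** Adaptive LASSO, Factor analysis, Heteroscedasticity, Minimax threshold, Selection consistency, Weak factors.

## 1. INTRODUCTION

The LASSO [16] and the adaptive LASSO [21] are well understood when the covariates are nearly uncorrelated. The sample size needed by the LASSO is found in [17]. Boundaries of the form $\sqrt{2\log p}+\sqrt{2\log d}$ for exact selection appear in [10] for independent Gaussian covariates and in [4] for the Gaussian sequence model. For independent Gaussian covariates, two-stage methods are optimal up to constants in [13], and with the exact constant in [14] when $d=O(\log p)$.

Less is known when latent factors drive both the covariates and the response. Principal components are added to the regression in [11]. Zhang and Ng [19] use maximum likelihood factor analysis instead, in order to allow heteroscedasticity, and call the method penalized regression against idiosyncratic factors (PRAIF). Their Theorem 3.1 states selection consistency for pervasive factors with $p=o(n)$ and $d=o(p)$. For the LASSO, their condition on the tuning parameter also forces $d^2\log d=o(n)$. The required size of the coefficients is not determined.

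The case $p\gg n$ is treated with principal components in [7] and [8]. Sign consistency is obtained in [7] when the factors are pervasive and affect the response only through the covariates. A direct factor effect $\varphi$ is allowed in [8], where the error bound per relevant coordinate contains $\|\varphi\|/p$ in addition to $\sqrt{\log p/n}$. The first term does not decrease with $n$. Spectral deconfounding [5] likewise treats the confounding bias as a remainder that is small for large $p$. These papers allow correlated idiosyncratic factors, and they give rates without sharp constants. On the other hand, it is shown in [12] that a factor structure together with sparsity can identify the coefficients exactly. This suggests that no such remainder is needed in the model of [19].

In this paper, the exact threshold for that model is established, with matching upper and lower bounds. It has no term of order $1/p$. The dimension may be far larger or far smaller than $n$, the idiosyncratic variances need not be bounded, and the factors may be weak. To our knowledge, the constant was not previously known for regression with a direct latent factor effect, even for pervasive factors.

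Several tools are borrowed. The analysis of the LASSO uses the primal-dual construction of [17], and the reweighting is a variant of the multi-stage relaxation of [20]. The procedure for weak factors combines iterative hard thresholding [3], the estimate-then-screen scheme of [13, 14], the moment correction for measurement error [9], and a re-estimation of the diagonal in the spirit of [18].

Section 2 describes the model and the estimators. Section 3 states the threshold, Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. PENALIZED REGRESSION AGAINST IDIOSYNCRATIC FACTORS

### 2.1 The factor model and the effective noise

As in [19], the observations $(x_t,y_t)$, $t=1,\dots,n$, are independent and satisfy

$$y_t=b^Tf_t+\gamma^T\eta_t+\epsilon_t, \tag{1}$$

$$x_t=\Lambda f_t+\eta_t. \tag{2}$$

Here $f_t\sim N(0,I_m)$, $\eta_t\sim N(0,\Phi)$ and $\epsilon_t\sim N(0,\sigma^2)$ are independent, $\Phi=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$, and all variances are positive. The $p\times m$ matrix $\Lambda$ has known rank $m$. The support $I_0$ of $\gamma$ has $d\ge1$ elements. Define

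$$\varphi=b-\Lambda^T\gamma,\qquad \tau^2=\sigma^2+\varphi^T(\Lambda^T\Phi^{-1}\Lambda)^{-1}\varphi. \tag{3}$$

To interpret $\tau$, let $\bar f_t=(\Lambda^T\Phi^{-1}\Lambda)^{-1}\Lambda^T\Phi^{-1}x_t$ be Bartlett's score [2] and let $\bar\eta_t=x_t-\Lambda\bar f_t$. Then

$$y_t=b^T\bar f_t+\gamma^T\bar\eta_t+\{\epsilon_t+\varphi^T(f_t-\bar f_t)\}.$$

The term in braces has variance $\tau^2$ and is independent of $\bar\eta_t$. With the weights $\Phi^{-1}$, the error in the scores therefore adds noise but no bias.

### 2.2 Penalized estimation with likelihood scores

Let $\hat f_t$ and $\hat\eta_t$ be $\bar f_t$ and $\bar\eta_t$ evaluated at the maximum likelihood estimator $(\hat\Lambda,\hat\Phi)$ of [1]. PRAIF regresses $y_t$ on $(\hat f_t,\hat\eta_t)$ and penalizes only $\gamma$. Let $X$, $Y$ and $\hat F$ have rows $x_t^T$, $y_t$ and $\hat f_t^T$, and let $M$ project onto the orthogonal complement of the columns of $\hat F$. After minimizing over $b$,

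$$\hat\gamma\in\operatorname*{argmin}_{c}\Big\{\frac1{2n}\|M(Y-Xc)\|^2+\lambda\sum_{j=1}^p\omega_j|c_j|\Big\}. \tag{4}$$

Put $\hat s_j=\|MX_j\|/\sqrt n$, where $X_j$ is column $j$ of $X$. *Stage 1* is the standardized LASSO, with $\omega_j=\hat s_j$. Given any solution $\hat\gamma$ of one stage, the next stage solves (4) with the same $\lambda$ and the adaptive weights

$$\omega_j=\hat s_j\mathbf 1\{\hat s_j|\gamma_j^*|\le\lambda\},\qquad \gamma_j^*=\hat\gamma_j+\frac{X_j^TM(Y-X\hat\gamma)}{n\hat s_j^2}. \tag{5}$$

These replace the reciprocal weights used in [19]. The whole sample is used throughout.

### 2.3 Corrected estimation for weak factors

When the factors are weak, the error in the scores has to be corrected for. Fix $\kappa\in(0,1)$ and an integer $k\ge d$. Split the sample into blocks $(X^{(i)},Y^{(i)})$ of sizes $n_1=n_2=\lfloor\kappa n/8\rfloor$ and $n_3=n-2n_1$, and put $S_i=X^{(i)T}X^{(i)}/n_i$.

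The algorithm in Appendix C computes a $p\times m$ weight matrix $A_2$ from block 1. From blocks 1 and 2 it computes a diagonal matrix $\hat\Phi=\operatorname{diag}(\hat\sigma_j^2)$ and a second weight matrix $A_3$. Define

$$R(K,A)=I-KA(A^TKA)^{-1}A^T. \tag{6}$$

With $K_i=S_i-\hat\Phi$, the vector $R(K_i,A_i)x_t$ estimates $\eta_t$. For $i=2,3$, set

$$T_i(c)=c+\hat\Phi^{-1}R(K_i,A_i)X^{(i)T}(Y^{(i)}-X^{(i)}c)/n_i. \tag{7}$$

Start from $c=0$. Repeatedly replace $c$ by $T_2(c)$, keeping only the $k$ entries with the largest $\hat\sigma_j|T_2(c)_j|$. Let $\tilde\gamma$ be the result after any prescribed number of steps that is at least $\log_2(\sqrt n\|\Phi^{1/2}\gamma\|/\tau)$. Put $\gamma^*=T_3(\tilde\gamma)$ and

$$\hat\tau=n_3^{-1/2}\big\|\{I-X^{(3)}A_3(A_3^TK_3A_3)^{-1}A_3^TX^{(3)T}/n_3\}(Y^{(3)}-X^{(3)}\tilde\gamma)\big\|. \tag{8}$$

The *corrected PRAIF* estimator is

$$\hat\gamma_j=\gamma_j^*\,\mathbf 1\big\{\hat\sigma_j|\gamma_j^*|>(1+\kappa)\hat\tau\sqrt{2\log p/n}\big\}. \tag{9}$$

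It is set to zero if some step is undefined.

## 3. MAIN RESULTS

### 3.1 Notation

All parameters except $m$ may depend on $n$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Write $\|B\|_{(k)}$ for the largest norm of a submatrix with at most $k$ rows, and $\|B\|_{[k]}$ for the largest norm of a submatrix with at most $k$ rows and $k$ columns. The constant $C$ may change between occurrences. Set

$$L=\Phi^{-1/2}\Lambda,\quad \Theta=L^TL,\quad U=L\Theta^{-1/2},\quad P=UU^T,\quad Q=I-P.$$

Let $\ell_j^T$ be row $j$ of $L$. The factor strength is $\theta=\lambda_{\min}(\Theta)$ and the largest leverage is $\nu=\max_jP_{jj}$. Put $\beta=\Phi^{1/2}\gamma$ and $h=L\Theta^{-1}\varphi$, so that $\tau^2=\sigma^2+\|h\|^2$. With $Z=X\Phi^{-1/2}$, the model reads

$$Z=FL^T+E,\qquad Y=Z\beta+F\varphi+\epsilon, \tag{10}$$

where $F$ and $E$ have independent standard normal entries. Finally, let

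$$r_k=\sqrt{\frac{k\log(ep/k)}n},\qquad t_k=\tau\sqrt{\frac{2\log k}n},\qquad a^*=t_p+t_d.$$

### 3.2 Conditions

The following conditions are used.

- **(C1)** $m$ is fixed and $d\log(ep/d)=o(n)$.
- **(C2)** $d\nu\to0$.
- **(C3)** $\max_j\|\ell_j\|^2$ is both $O(1)$ and $o(\theta)$.
- **(C4)** $p(1+\theta)+d\log p=o(n\theta^2)$.

They do not depend on the units of the covariates. Since $\nu\ge m/p$, (C2) implies $d=o(p)$. Since $r_k^2\le p/n$, (C4) implies

$$r_k(1+1/\theta)\to0\quad\text{whenever } r_k\to0. \tag{11}$$

For the estimator of Section 2.2, we also assume the following.

- **(M1)** $\theta\ge p/C$.
- **(M2)** $(\hat\Lambda,\hat\Phi)$ is a function of $X$, and $\|\Phi^{1/2}\hat\Phi^{-1}\hat\Lambda H-L\|=O_p(\sqrt{p/n})$ for some random $m\times m$ matrix $H$.
- **(M3)** $\|\varphi\|^2=o(\tau^2n\log p)$.

Under (M1) and (C3), we have $\nu=O(1/p)$. Then (C2) just means $d=o(p)$, and (C4) is automatic. Condition (M3) holds for every $\varphi$ if $p=o(n\log p)$, because $\|\varphi\|^2\le Cp\|h\|^2$.

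Condition (M2) follows from Theorem 5.1 of [1]. Under Assumptions A–D of that paper, which include bounded loadings and true and fitted variances in a fixed compact subset of $(0,\infty)$, the theorem gives

$$\|\hat\Lambda-\Lambda\|_F^2+\|\hat\Phi-\Phi\|_F^2=O_p(p/n).$$

This holds after the normalization used for identification, with no restriction on $p/n$. Those assumptions are adopted in [19]. Hence the setting of [19], where $p=o(n)$ and $d=o(p)$, satisfies all seven conditions.

### 3.3 The selection threshold

We begin with a deterministic criterion that needs no irrepresentable condition. Let $\gamma^o$ minimize $\|M(Y-Xc)\|$ over vectors supported on $I_0$. Define

$$\bar\Gamma_{jl}=\frac{X_j^TMX_l}{n\hat s_j\hat s_l},\qquad v_j^o=\hat s_j\gamma_j^o,\qquad w_j^o=\frac{X_j^TM(Y-X\gamma^o)}{n\hat s_j}.$$

**Proposition 1.** *Suppose that $\lambda>0$ and, for some $\zeta\in(0,1)$,*

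- *(R1)* $\|\bar\Gamma-I\|_{[d]}\le\zeta^2/32$,
- *(R2)* $\min_{j\in I_0}|v_j^o|\ge(1+\zeta)\lambda$,
- *(R3)* $\|w^o\|_\infty\le(1-\zeta)\lambda$.

*Then $\gamma^o$ is the unique solution of every stage $i\ge2+\log_4d$.*

For a fixed $\kappa\in(0,1)$, consider the signal condition

$$\min_{j\in I_0}\sigma_j|\gamma_j|\ge(1+2\kappa)a^*. \tag{12}$$

**Theorem 3.1.** *Assume (C1)–(C3), (M1)–(M3) and (12). Let $\bar\lambda=(1+\kappa+o_p(1))t_p$. The following hold with probability tending to one.*

*(a) With $\lambda=\bar\lambda$, every stage $i\ge2+\log_4d$ has the unique solution $\gamma^o$, and $\operatorname{sign}(\gamma^o)=\operatorname{sign}(\gamma)$.*

*(b) If $d\log p=o(n)$, then Stage 1 with $\lambda=\bar\lambda$ already has a unique solution with the signs of $\gamma$.*

*(c) Suppose that $d\log p=o(n)$, that $\varsigma=\max_j\sigma_j/\min_j\sigma_j$ is bounded, and that (12) holds with $\varsigma a^*$ in place of $a^*$. Then the conclusion of (b) also holds for unit weights and $\lambda=\bar\lambda\max_j\sigma_j$.*

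The next theorem removes (M1)–(M3). It also supplies an estimator of $\tau$ that can be used to choose $\bar\lambda$.

**Theorem 3.2.** *Assume (C1)–(C4) and (12). Let $k\ge d$ satisfy $r_k\to0$ and $k\nu\to0$. Then $\hat\tau/\tau\to1$ in probability, and the estimator (9) satisfies $\Pr\{\operatorname{sign}(\hat\gamma)=\operatorname{sign}(\gamma)\}\to1$.*

The constant cannot be improved, even locally and even if $\Phi$, $\sigma$ and $d$ are known.

**Theorem 3.3.** *Let $(\Lambda,\Phi,\varphi,\sigma,d)$ be any sequence satisfying (C1)–(C4), and fix $\kappa\in(0,1)$. There are finite families of models (1)–(2), indexed by $J$ and sharing $\Phi$ and $\sigma$, with the following properties.*

*(a) Conditions (C1)–(C4) hold, $\theta_J/\theta\to1$ and $\tau_J/\tau\to1$, all uniformly in $J$.*

*(b) Each model has exactly $d$ nonzero coefficients, and these satisfy $\sigma_j\gamma_j=(1-\kappa)a^*$.*

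*(c) For every estimator of the support, the probability of exact recovery, averaged over the family, tends to zero.*

Theorem 3.2 holds along arbitrary sequences of parameters, and hence uniformly over classes on which its conditions hold uniformly. Since $\kappa$ is arbitrary, Theorems 3.2 and 3.3 identify the minimax threshold as

$$a^*=\sqrt{\sigma^2+\varphi^T(\Lambda^T\Phi^{-1}\Lambda)^{-1}\varphi}\;\frac{\sqrt{2\log p}+\sqrt{2\log d}}{\sqrt n}.$$

## 4. ANALYTICAL EXAMPLES

### 4.1 Principal components under heteroscedasticity

The simulations in [19] favor likelihood scores over principal components. The next proposition proves a separation between the two.

**Proposition 2.** *Let $m=1$, $\Lambda=(1,\dots,1)^T$, $b=\sigma=1$ and $\gamma=(1/(4p),0,\dots,0)^T$. Let $p$ be even, with $\sigma_j^2=3$ for $j\le p/2$ and $\sigma_j^2=1$ otherwise. Suppose that $p\to\infty$ and $n/p^3\to\infty$. Take $\hat F$ in (4) to be the leading left singular vector of $X$. With probability tending to one, no choice of $\lambda\ge0$ and nonnegative weights gives a solution with the signs of $\gamma$.*

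Here $\sigma_1\gamma_1/a^*\to\infty$, so likelihood scores succeed by Theorem 3.1. Principal components fail however quickly $n$ grows.

### 4.2 A weak factor

Let $m=1$ and $\ell_j=\sqrt{\theta/p}$ with $\theta=O(p)$. Suppose that $p=o(n)$ and $d\log p=O(p)$. Conditions (C1)–(C4) then reduce to $\theta\gg\sqrt{p/n}$, so the factor strength may even tend to zero. We have

$$\tau^2=\sigma^2+\frac{\varphi^2}{\theta},\qquad \operatorname{Var}(y_t\mid x_t)=\sigma^2+\frac{\varphi^2}{1+\theta}.$$

The threshold is governed by the first quantity, which can exceed the residual variance by an unbounded factor. It agrees with the threshold for observed factors exactly when $\varphi^2=o(\theta\sigma^2)$.

## 5. CONCLUSION

Under (C1)–(C4), the whole first-order cost of the latent factors for exact selection is the replacement of $\sigma$ by $\tau$. PRAIF attains this threshold for pervasive factors, and its corrected version attains it for weak factors. The proofs use normality, a diagonal $\Phi$ and a known, fixed number of factors. Condition (C4) is not claimed to be necessary, and the threshold for still weaker factors is not determined here.

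## APPENDIX A. PROOFS OF MAIN RESULTS

### Proof of Proposition 1

Consider a solution of one stage, and put $u_j=\hat s_j\hat\gamma_j-v_j^o$. Up to a constant, the objective is

$$\tfrac12u^T\bar\Gamma u-u^Tw^o+\lambda\sum_{j:\,\omega_j>0}|v_j^o+u_j|.$$

Call an index *wrong* if it is in $I_0$ and penalized, or outside $I_0$ and unpenalized. Let $\mathcal W$ be the set of wrong indices, $N=|\mathcal W|$ and $J=I_0\cup\mathcal W$. Suppose that $N\le d$, as is true at Stage 1. Compare the objective with its value at $u=0$. Since $w^o_{I_0}=0$, (R3) gives

$$0\le\tfrac12u^T\bar\Gamma u\le\lambda\|u_{\mathcal W}\|_1-\zeta\lambda\|u_{J^c}\|_1. \tag{13}$$

Thus $\|u\|_1\le(\sqrt2+1/\zeta)\sqrt d\|u\|$. Divide $u$ into blocks $u^{(l)}$ of $d$ entries in decreasing order of magnitude. Then

$$\sum_l\|u^{(l)}\|\le\|u\|+\|u\|_1/\sqrt d\le4\|u\|/\zeta.$$

By (R1), $u^T\bar\Gamma u\ge\|u\|^2/2$ and $\|(I-\bar\Gamma)u\|_{(d)}\le\zeta\|u\|/8$. Substituting in (13) yields

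$$\|u\|\le4\lambda\sqrt N,\qquad \|(I-\bar\Gamma)u\|_{(d)}\le\zeta\lambda\sqrt N/2. \tag{14}$$

Now $\hat s_j\gamma_j^*=v_j^o+w_j^o+\{(I-\bar\Gamma)u\}_j$. By (R2) and (R3), an index can be wrong at the next stage only if the last term is at least $\zeta\lambda$ in absolute value. By (14), the number $N'$ of such indices satisfies $\min(N',d)\le N/4$, so $N'\le N/4$. Therefore $N=0$ at every stage $i\ge2+\log_4d$, and (14) gives $u=0$. □

### Proof of Theorem 3.1

For (a), we verify (R1)–(R3) with $\zeta=\kappa/3$.

*Proof of (R1).* By (M1) and (M2), $\hat F$ has the column space of $ZA$ for a matrix $A$ with $\|A-U\|=O_p(n^{-1/2})$. After multiplying by $(U^TA)^{-1}$, we can take $A=U+B$ with $B=QB$ and $\|B\|=O_p(n^{-1/2})$.

The matrices $F_0=ZU$ and $E_0=ZQ=EQ$ are independent, and $ZA=F_0+E_0B$. Hence

$$MF_0=-ME_0B,\qquad MZ=ME_0-ME_0BU^T. \tag{15}$$

Put $\rho=1+\sqrt{p/n}$. Lemma 1(a) gives $\|E_0B\|=O_p(\rho)$. The rows of $F_0$ are $N(0,I+\Theta)$, so its smallest singular value is at least $\sqrt{np}/C$ with probability tending to one.

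Let $M_0$ project onto the orthogonal complement of the columns of $F_0$. The two projections have the same rank, so (15) implies

$$\|M-M_0\|=\|M(I-M_0)\|=O_p(\rho/\sqrt{np}).$$

By Lemma 1(a), all submatrices formed from $d$ columns of $E_0$ have norm $O_p(\sqrt n)$, uniformly. Also $\|U\|_{(d)}\le\sqrt{d\nu}=O(\sqrt{d/p})$. For sets $J$ of columns, it follows that

$$\max_{|J|\le d}n^{-1/2}\|(MZ-M_0E_0)_J\|=O_p\big(\rho\sqrt{d/(np)}\big)=o_p(d^{-1/2}),$$

because $d/\sqrt{np}+d/n\to0$.

Set $\Gamma=Z^TMZ/n$ and $\Gamma^0=E_0^TM_0E_0/n$. The matrix $n\Gamma^0$ is Wishart with $n-m$ degrees of freedom and scale $Q$. Therefore

$$\|\Gamma-\Gamma^0\|_{[d]}=o_p(d^{-1/2}),\qquad \|\Gamma^0-I\|_{[d]}=O_p(r_d+d\nu)=o_p(1). \tag{16}$$

Since $\hat s_j^2=\sigma_j^2\Gamma_{jj}$, (R1) follows, and $\max_j|\hat s_j/\sigma_j-1|=o_p(1)$.

*Proof of (R2) and (R3).* Gaussian conditioning gives $F\varphi+\epsilon=Zh_0+\xi$ with $h_0=L(I+\Theta)^{-1}\varphi$. The vector $\xi$ is independent of $Z$ and has independent normal entries of variance $\sigma^2+\varphi^T(I+\Theta)^{-1}\varphi\le\tau^2$.

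We have $Zh_0=F_0U^Th_0$ and $\|h_0\|\le\|h\|\le\min(\tau,\|\varphi\|/\sqrt\theta)$. By (15), (M1) and (M3),

$$\|MZh_0\|=O_p(\tau+\|\varphi\|/\sqrt n)=o_p(\tau\sqrt{\log p}). \tag{17}$$

Let $W=MZ$ and $\beta^o=\Phi^{1/2}\gamma^o$, and let $\Pi$ project onto the columns of $W_{I_0}$. Define

$$a_j=W_{I_0}\Gamma_{I_0I_0}^{-1}e_j/n\quad(j\in I_0),\qquad a_j=(I-\Pi)W_j/n\quad(j\notin I_0).$$

Then $a_j^T(\xi+MZh_0)$ equals $\beta_j^o-\beta_j$ in the first case and $Z_j^TM(Y-Z\beta^o)/n$ in the second. The $a_j$ are functions of $Z$, and $\max_j\|a_j\|^2\le(1+o_p(1))/n$ by (16). Lemma 1(b), applied given $Z$, and (17) show that

$$\|\beta^o-\beta\|_\infty\le t_d+o_p(t_p),\qquad \|Z^TM(Y-Z\beta^o)/n\|_\infty\le t_p+o_p(t_p). \tag{18}$$

Note that $(1+\kappa/3)(1+\kappa)<1+2\kappa$ and $(1-\kappa/3)(1+\kappa)>1$. Thus (12) and (18) give (R2), (R3) and the signs of $\gamma^o$. Proposition 1 proves (a).

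*Proof of (b) and (c).* In the coordinates $\beta$, the penalty on entry $j$ is $\bar\lambda\pi_j$, where $\pi_j=\Gamma_{jj}^{1/2}$ in (b) and $\pi_j=\max_l\sigma_l/\sigma_j$ in (c). Put $\tilde s_j=\pi_j\operatorname{sign}(\beta_j)$ for $j\in I_0$.

There is a deterministic $s$ with bounded entries such that $\|\tilde s-s\|=o_p(1)$. This is trivial in (c). In (b), it follows from $\sqrt d\,r_1\to0$ and

$$\max_j|\Gamma_{jj}-1|\le o_p(d^{-1/2})+O_p(r_1)+\nu.$$

For each $j\le p$, write $J=I_0\setminus\{j\}$. We claim that

$$\max_j|\Gamma_{jJ}\Gamma_{JJ}^{-1}\tilde s_J|=o_p(1). \tag{19}$$

By (16), it suffices to prove this for $\Gamma^0$ and $s$. Condition on the columns $J$ of the Gaussian matrix that generates $n\Gamma^0$. Then $\Gamma^0_{jJ}(\Gamma^0_{JJ})^{-1}s_J$ is normal. Its mean is $Q_{jJ}Q_{JJ}^{-1}s_J=O(d\nu)$. Its variance is at most $s_J^T(\Gamma^0_{JJ})^{-1}s_J/n$, which is at most $Cd/n$ when $\|\Gamma^0_{JJ}-I\|\le1/2$. A union bound gives the order $O_p(d\nu+\sqrt{d\log p/n})$, which proves (19).

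Let $\hat\beta$ vanish outside $I_0$, with $\hat\beta_{I_0}=\beta^o_{I_0}-\bar\lambda\Gamma_{I_0I_0}^{-1}\tilde s$. By block inversion, uniformly in $j\in I_0$,

$$(\Gamma_{I_0I_0}^{-1}\tilde s)_j=(\Gamma_{I_0I_0}^{-1})_{jj}(\tilde s_j-\Gamma_{jJ}\Gamma_{JJ}^{-1}\tilde s_J)=\tilde s_j+o_p(1).$$

By (18) and the signal condition, $\hat\beta$ has the signs of $\beta$. The score $Z_j^TM(Y-Z\hat\beta)/n$ equals $\bar\lambda\tilde s_j$ on $I_0$. Outside $I_0$, (18) and (19) bound its absolute value by $t_p+o_p(t_p)<\bar\lambda\pi_j$. These are the Karush–Kuhn–Tucker conditions. The strict inequality and the invertibility of $\Gamma_{I_0I_0}$ give uniqueness. □

### Proof of Theorem 3.2

Every step of the procedure is equivariant under positive rescaling of the covariates. We may therefore assume $\Phi=I$, so that $X=Z$ and $\gamma=\beta$. By Lemma 5, $\Delta=I-\hat\Phi$ satisfies $\|\Delta\|=O_p(r_1)$.

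Work on block $i\in\{2,3\}$, drop the block index, and write $n$ for its size until the last step. Formulas (7) and (8) depend only on the column space of $A$. By Lemmas 3 and 5, we can normalize $A$ so that $U^TA=I$ and $\|A\|\le C$, with $\|A-U\|=o_p(1)$ on block 3. In both cases $A$ is independent of the block. We use the matrices $\bar A$, $G$, $\Omega$ and $B$ of Lemma 4.

*An exact expansion.* For a vector $c$ with at most $k$ nonzero entries, define

$$u=\beta-c,\qquad \psi=\varphi+L^Tu,\qquad q=u-\bar A\psi=u-AU^T(h+u),\qquad \xi=\epsilon+Eq,$$

$$w=E^T\xi/n-q,\qquad v=w+u-\Delta\bar A\psi,\qquad \chi=F^T\xi/n+\bar A^Tv.$$

Then $Y-Zc=G\psi+\xi$. Since $Z^TG/n=(K+I-\Delta)\bar A$,

$$Z^T(Y-Zc)/n=K\bar A\psi+LF^T\xi/n+v. \tag{20}$$

Multiply by $R(K,A)=I-(L+B)\bar A^T$. This matrix annihilates $K\bar A$ and maps $L$ to $-B$. As $v-\hat\Phi u=w+\Delta q$, we obtain

$$\hat\Phi\{T(c)-\beta\}=w+\Delta q-UA^Tv-B\chi. \tag{21}$$

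The vector $u$ has at most $2k$ nonzero entries, and $\xi=\epsilon+Eu-EAU^T(h+u)$. Lemma 4(a) therefore gives, simultaneously for all such $c$,

$$\|w\|_{(2k)}+\|A^Tw\|+\|F^T\xi/n\|\le O_p(r_k)(\tau+\|u\|).$$

Also $\|q\|+\|\bar A\psi\|\le C(\tau+\|u\|)$. Consequently,

$$\|A^Tv\|\le O_p(1)(\|u\|+r_k\tau),\qquad \|\chi\|\le O_p(1+\theta^{-1/2})(\|u\|+r_k\tau). \tag{22}$$

By Lemma 4(b),

$$\|B\|_{(2l)}=O_p\{r_l(1+\theta^{-1/2})\},\qquad l\in\{1,k\}. \tag{23}$$

*The pilot estimator.* Combine (11) and (21)–(23) with $\|U\|_{(2k)}\le\sqrt{2k\nu}\to0$. Simultaneously for all $c$ as above,

$$\|T_2(c)-\beta\|_{(2k)}\le o_p(1)\|c-\beta\|+O_p(r_k\tau).$$

Let $c^+$ be the next iterate. Then $\hat\Phi^{1/2}c^+$ is a best $k$-term approximation of $\hat\Phi^{1/2}T_2(c)$. Comparing it with $\hat\Phi^{1/2}\beta$ on the union of their supports gives

$$\|\hat\Phi^{1/2}(c^+-\beta)\|\le2\|\hat\Phi^{1/2}\{T_2(c)-\beta\}\|_{(2k)}.$$

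With probability tending to one, every step thus satisfies $\|c^+-\beta\|\le\frac12\|c-\beta\|+O_p(r_k\tau)$, with the same remainder at all steps. Hence $\|\tilde\gamma-\beta\|=O_p(r_k\tau)$.

*The final step.* Take $c=\tilde\gamma$ on block 3. Now $q$ is independent of that block, and $\|q+h\|=o_p(\tau)$. Since $\|h\|_\infty\le\sqrt\nu\,\tau$, we have

$$\|q\|_\infty=o_p(\tau),\qquad \sigma^2+\|q\|^2=\tau^2(1+o_p(1)).$$

The last three terms of (21) satisfy

$$\|\Delta q\|_\infty=o_p(r_1\tau),\qquad \|UA^Tv\|_\infty=O_p(\sqrt\nu\,r_k\tau),\qquad \|B\chi\|_\infty=O_p\{r_1r_k(1+1/\theta)\tau\}.$$

Each is $o_p(t_p)$, by (11) and $\nu r_k^2\le k\nu r_1^2$. Apply Lemma 2 to $w$, given blocks 1 and 2. For a standard normal vector $g$, uniformly in $j$,

$$\hat\sigma_j\gamma_j^*=\hat\sigma_j\beta_j+\tau n_3^{-1/2}g_j+o_p(t_p). \tag{24}$$

By (20), the vector inside the norm in (8) is $\xi-G\Omega^{-1}\chi$. Since $\|G\|=O_p\{\sqrt{n_3}(1+\theta^{-1/2})\}$, (11) and (22) give $\|G\Omega^{-1}\chi\|=o_p(\sqrt{n_3}\tau)$. Hence $\hat\tau/\tau\to1$ in probability.

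Let $n$ again be the total sample size, so that $\sqrt{n/n_3}\le1+\kappa/4$. By Lemma 1(b), the last two terms of (24) together are at most $(1+\kappa/4)t_p+o_p(t_p)$ in absolute value outside $I_0$. On $I_0$ they are at most $(1+\kappa/4)t_d+o_p(t_p)$. The cutoff in (9) is $(1+\kappa+o_p(1))t_p$, so (12) completes the proof. □

### Proof of Theorem 3.3

We may take $\Phi=I$. The idea is to move the loading of a covariate together with its coefficient, in the direction that makes the change hardest to detect.

*The family.* Put

$$a=(1-\kappa)a^*,\qquad \varrho=a/\tau,\qquad d'=\lceil d/\log p\rceil,\qquad \delta=-(a/\tau^2)\Theta^{-1}\varphi.$$

Then $\varrho\asymp\sqrt{\log p/n}$ and $d'\varrho^2\le8(d+\log p)/n$. By (C1), (C4) and $\|\Theta^{-1/2}\varphi\|\le\tau$,

$$\sqrt{d'}\varrho(1+1/\theta)\to0,\qquad \|\delta\|\le\varrho/\sqrt\theta,\qquad \|\Theta^{-1/2}\delta\|\le\varrho/\theta. \tag{25}$$

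Fix a set $I_1$ of $d-d'$ indices. For each $J\subset I_1^c$ with $|J|=d'$, define a model of the form (10) by

$$\beta_J=a\mathbf 1_{I_1\cup J},\qquad L_J=L+\mathbf 1_J\delta^T,\qquad \varphi_J=\varphi-aL^T\mathbf 1_J.$$

Here $\mathbf 1_J$ is the indicator vector of $J$, and other subscripts $J$ label the model. Property (b) is immediate.

By (25), $\|L_J\Theta^{-1/2}-U\|\to0$ and $\|\Theta^{-1/2}(\varphi_J-\varphi)\|\le a\sqrt{d'}=o(\tau)$. Uniformly in $J$, it follows that

$$\theta_J/\theta\to1,\qquad \|h_J-h\|=o(\tau),\qquad \tau_J/\tau\to1,\qquad \nu_J\le C(\nu+\varrho^2/\theta^2).$$

Moreover, $d\varrho^2/\theta^2\to0$ by (C4), and $\|\delta\|^2=o\{\min(1,\theta)\}$ by (25). This proves (a).

*Exchanging two indices.* Fix $J$. For $i\in J$ and $j\notin I_1\cup J$, let $J'=(J\setminus\{i\})\cup\{j\}$. All bounds below are uniform in $J$, $i$ and $j$. Under $J$, the vector $(x_t,\,y_t-\beta_J^Tx_t)$ has covariance

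$$\Sigma=\bar L\bar L^T+\operatorname{diag}(I_p,\sigma^2),\qquad \bar L=\begin{pmatrix}L_J\\ \varphi_J^T\end{pmatrix}.$$

Put $w=(e_j-e_i,\,a)\in\mathbb R^{p+1}$. Under $J'$, the same vector equals

$$(\bar L+w\delta^T)f_t+\big(\eta_t,\ a(\eta_{tj}-\eta_{ti})+\epsilon_t\big).$$

Its covariance $\Sigma'$ therefore satisfies

$$\Sigma'-\Sigma=wv^T+vw^T+\|\delta\|^2ww^T,\qquad v=\bar L\delta+ae_{p+1}. \tag{26}$$

Write $|z|_*^2=z^T\Sigma^{-1}z$. We have $|(z,0)|_*\le\|z\|$ for $z\in\mathbb R^p$, and

$$|e_{p+1}|_*^{-2}=\sigma^2+\varphi_J^T(I+\Theta_J)^{-1}\varphi_J\ge\tau_J^2\theta_J/(1+\theta_J).$$

Define

$$w_0=(Q_J(e_j-e_i),\,0),\qquad v_0=(a/\tau^2)(-h_J,\,\sigma^2).$$

Direct multiplication gives $\Sigma^{-1}w_0=w_0$ and $\Sigma^{-1}v_0=(a/\tau^2)(-h_J,1)$. Thus $w_0^T\Sigma^{-1}v_0=0$, $|w_0|_*^2\to2$ and $|v_0|_*/\varrho\to1$. Furthermore,

$$w-w_0=(P_J(e_j-e_i),\,a),\qquad v-v_0=\big((a/\tau^2)(h_J-h)+\|\delta\|^2\mathbf 1_J,\ \varrho^2\mathbf 1_J^Th\big).$$

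By (25), $|w-w_0|_*=o(1)$, $|v-v_0|_*=o(\varrho)$ and $\|\delta\|^2=o(\varrho)$. Set

$$D=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2},\qquad D_0=\Sigma^{-1/2}(w_0v_0^T+v_0w_0^T)\Sigma^{-1/2}.$$

Then (26) gives

$$\|D-D_0\|_F=o(\varrho),\qquad \|D_0\|_F^2=(4+o(1))\varrho^2,\qquad \operatorname{tr}D_0=0. \tag{27}$$

*The likelihood ratios.* Under $J$, the vectors $z_t=\Sigma^{-1/2}(x_t,\,y_t-\beta_J^Tx_t)$ are standard normal. With $\tilde D=I-(I+D)^{-1}$, the log likelihood ratio of $J'$ to $J$ is

$$\mathcal L_{ij}=\tfrac12\sum_tz_t^T\tilde Dz_t-\tfrac n2\log\det(I+D).$$

Put $\mu=\sqrt n\varrho$. By (27), the mean of $\mathcal L_{ij}$ is $-(1+o(1))n\|D\|_F^2/4=-(1+o(1))\mu^2$. Also $\|\tilde D-D_0\|_F=o(\varrho)$. Apply Lemma 1(c) with $x=3\log p$ and take a union bound over the pairs $(i,j)$. This gives

$$\mathcal L_{ij}=\tfrac12\sum_tz_t^TD_0z_t-\mu^2+o_p(\log p)=\frac a{\tau^2}(e_j-e_i)^TQ_JE^T\xi-\mu^2+o_p(\log p),$$

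where $\xi=\epsilon-Eh_J$.

The vector $\xi$ is independent of $EQ_J$. On an enlarged probability space, we can therefore write $Q_JE^T\xi=\|\xi\|Q_Jg$ with $g\sim N(0,I_p)$. Since $\|P_Jg\|=O_p(1)$ and $\|\xi\|=\tau\sqrt n(1+o_p(1))$,

$$\mathcal L_{ij}=\mu(g_j-g_i)-\mu^2+o_p(\log p).$$

There are $p-d$ choices of $j$ and $d'$ choices of $i$, and $\log d'\ge\log d-\log\log p$. By Lemma 1(b),

$$\max_{i,j}\mathcal L_{ij}=\frac{\kappa}{1-\kappa}\mu^2+o_p(\log p)\to\infty$$

in probability. Hence, uniformly in $J$, the probability that the true model maximizes the likelihood over the family tends to zero.

Let $p_J$ denote the density of the data. For any estimator $\hat I$, possibly randomized,

$$\sum_J\Pr\nolimits_J(\hat I=I_1\cup J)\le\int\max_Jp_J\le\sum_J\Pr\nolimits_J\big(p_J=\max_{J'}p_{J'}\big).$$

Dividing by the size of the family proves (c). □

### Proof of Proposition 2

Let $v$ be the positive unit leading eigenvector of $\Sigma=\mathbf 1\mathbf 1^T+\Phi$, with eigenvalue $\mu\ge p$. The equation $(\mathbf 1^Tv)\mathbf 1+\Phi v=\mu v$ gives $v_j=p^{-1/2}(1+O(1/p))$ and

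$$e_1^T(I-vv^T)\mathbf 1=-\frac{(3-v^T\Phi v)v_1}{\mathbf 1^Tv}=-\frac{1+o(1)}p.$$

Put $c=\operatorname{Cov}(x_t,y_t)=\mathbf 1+3e_1/(4p)$. Then $e_1^T(I-vv^T)c=-(1+o(1))/(4p)$.

Second moment calculations give $\|X^TX/n-\Sigma\|_F=O_p(p/\sqrt n)$ and $\|X^TY/n-c\|=O_p(\sqrt{p/n})$. The leading eigengap of $\Sigma$ is at least $p-3$, so the sample eigenvector satisfies $\|\hat v\hat v^T-vv^T\|=O_p(n^{-1/2})$. As $\sqrt{p/n}=o(1/p)$,

$$X_1^TMY/n=e_1^T(I-\hat v\hat v^T)X^TY/n=-(1+o_p(1))/(4p).$$

A solution of (4) with the signs of $\gamma$ would satisfy $X_1^TMY/n=\hat s_1^2\hat\gamma_1+\lambda\omega_1\ge0$, which is a contradiction. □

## APPENDIX B. TECHNICAL LEMMAS

**Lemma 1.** *The following standard bounds hold.*

*(a) If $E$ is an $n\times p$ standard normal matrix, then $\|E\|=O_p(\sqrt n+\sqrt p)$ and $\|E^TE/n-I\|=O_p(\sqrt{p/n}+p/n)$. If $W$ has $n$ independent $N(0,\Sigma)$ rows in $\mathbb R^p$, with $\|\Sigma\|\le C$ and $r_k\to0$, then $\|W^TW/n-\Sigma\|_{[Ck]}=O_p(r_k)$.*

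*(b) Any $l$ centered normal variables with variances at most one satisfy $\max_j|g_j|\le\sqrt{2\log l}+O_p(1)$. If they are independent and standard, then $\max_jg_j=\sqrt{2\log l}+O_p(1)$.*

*(c) For independent standard normal vectors $z_1,\dots,z_n$, a symmetric matrix $D$ and $x>0$,*

$$\Pr\Big\{\Big|\sum_t(z_t^TDz_t-\operatorname{tr}D)\Big|>C(\sqrt{nx}+x)\|D\|_F\Big\}\le2e^{-x}.$$

*Proof.* By Theorem II.13 of [6], with probability at least $1-2e^{-x^2/2}$, an $n\times l$ standard normal matrix maps every unit vector to a vector of length within $\sqrt l+x$ of $\sqrt n$. This and a union bound over sets of columns give (a). Part (b) follows from the normal tail bounds. Part (c) follows from the Hanson–Wright inequality [15]. □

**Lemma 2.** *Let $q$ be deterministic, $\xi=\epsilon+Eq$ and $s^2=\sigma^2+\|q\|^2$. There is $g\sim N(0,I_p)$ such that*

$$\big\|E^T\xi/n-q-\|\xi\|g/n\big\|=O_p(s/\sqrt n).$$

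*Proof.* Write $E=\xi q^T/s^2+E'$. The matrix $E'$ is independent of $\xi$, and its rows have the positive definite covariance $V=I-qq^T/s^2$. Hence

$$E^T\xi/n=q\|\xi\|^2/(ns^2)+\|\xi\|V^{1/2}g/n$$

for a standard normal $g$. Now $\|\xi\|^2/(ns^2)=1+O_p(n^{-1/2})$. The matrix $I-V^{1/2}$ has rank and norm at most one, so $\|(I-V^{1/2})g\|=O_p(1)$. □

In Lemmas 3–5, the assumptions of Theorem 3.2 hold and $\Phi=I$. The letter $n$ denotes the size of the block in use, which is of the same order as the total sample size. The matrices $D$, $V$, $\hat\Lambda$, $\hat\Phi$, $A_2$ and $A_3$ are those of Appendix C.

**Lemma 3.** *With probability tending to one, $I/2\preceq D\preceq CI$, and $\hat\Lambda$ has the column space of a matrix $\hat U$ with $\|\hat U-U\|=o_p(1)$. Consequently, $\|A_2(U^TA_2)^{-1}\|\le C$ with probability tending to one.*

*Proof.* Uniformly in $j$, $D_{jj}=1+\|\ell_j\|^2+O_p(r_1)$. This gives the first claim, and $\|D-I\|=o_p(\theta)$ by (C3) and (11).

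Let $M_F$ project onto the orthogonal complement of the columns of $F$, and put $\tilde L=L+E^TF(F^TF)^{-1}$. Then

$$S_1=\tilde L(F^TF/n)\tilde L^T+E^TM_FE/n.$$

By Lemma 1(a) and (C4),

$$\|\tilde L-L\|=O_p(\sqrt{p/n})=o_p(\sqrt\theta),\qquad \|E^TM_FE/n-I\|=o_p(\theta).$$

Thus $D^{-1/2}S_1D^{-1/2}-I$ is within $o_p(\theta)$ of $D^{-1/2}\tilde L(F^TF/n)\tilde L^TD^{-1/2}$. The latter matrix has rank $m$, and its nonzero eigenvalues are at least $\theta/C$.

By Weyl's inequality and the eigenvector equation, the component of $V$ orthogonal to the columns of $D^{-1/2}\tilde L$ has norm $o_p(1)$. Hence $\hat\Lambda=\tilde LH+o_p(1)$ with $\|H\|=O_p(\theta^{-1/2})$, and so $\|Q\hat\Lambda\|=o_p(1)$. The singular values of $\hat\Lambda$ are at least $2^{-1/2}$, so we can take $\hat U=\hat\Lambda(U^T\hat\Lambda)^{-1}$. The last claim follows from $U^TD^{-1}U\succeq I/C$. □

**Lemma 4.** *Let $A$ be independent of a block with second moment matrix $S$, and suppose that $U^TA=I$ and $\|A\|\le C$. Put $\bar A=A\Theta^{-1/2}$, $G=Z\bar A=F+E\bar A$ and $R_0=I-UA^T$. Let $l\in\{1,k\}$.*

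*(a) The sample second moment matrix of $(E,EA,F,\epsilon/\sigma)$ differs from its mean given $A$ by $O_p(r_l)$ in the norm $\|\cdot\|_{[2l+2m+1]}$.*

*(b) There is a constant $c_0>0$ such that the following holds with probability tending to one, simultaneously for all diagonal $\Delta$ with $\|\Delta\|\le c_0\theta$. Set $K=S-I+\Delta$, $\Omega=\bar A^TK\bar A$ and $B=R_0K\bar A\Omega^{-1}$. Then*

$$\|\Omega-I\|\le\tfrac12,\qquad R(K,A)=I-(L+B)\bar A^T,$$

$$\|B\|_{(2l)}\le O_p\{r_l(1+\theta^{-1/2})\}+C\|\Delta\|\theta^{-1/2},$$

*where the $O_p$ term does not depend on $\Delta$.*

*Proof.* Given $A$, the rows of the augmented matrix are normal with a covariance of bounded norm. So (a) follows from Lemma 1(a).

Next, $\Omega=G^TG/n-\bar A^T\bar A+\bar A^T\Delta\bar A$. By (a),

$$\|\Omega-I\|\le O_p\{r_1(1+1/\theta)\}+C\|\Delta\|/\theta.$$

The first claim of (b) follows from (11). Since $R_0=I-L\bar A^T$, we have $K\bar A\Omega^{-1}=L+B$, which gives the formula for $R$.

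Finally, $R_0L=0$, and therefore

$$B=R_0(N+\Delta\bar A)\Omega^{-1},\qquad N=E^TF/n+(E^TE/n-I)\bar A.$$

By (a), $\|N\|_{(2l)}+\|A^TN\|=O_p\{r_l(1+\theta^{-1/2})\}$. As $R_0N=N-UA^TN$, the bound on $B$ follows. □

**Lemma 5.** *We have $\|\hat\Phi-I\|=O_p(r_1)$ and $\|A_3(U^TA_3)^{-1}-U\|=o_p(1)$.*

*Proof.* Apply Lemma 4 on block 2, with $A=A_2(U^TA_2)^{-1}$ and $\Delta=I-\Psi$. The matrix $R(K,A)K$ is symmetric and annihilates $\bar A$. It is therefore unchanged when multiplied by $R_0$ on the left and by $R_0^T$ on the right. Using $R_0L=0$,

$$R(K,A)K=R_0(E^TE/n-I+\Delta)R_0^T-B\Omega B^T.$$

One update of $\Psi$ thus changes $\Delta$ to

$$\Delta^+=\operatorname{diag}\{\Delta-R_0\Delta R_0^T-R_0(E^TE/n-I)R_0^T+B\Omega B^T\}.$$

We have $R_0^Te_j=e_j-AU^Te_j$ and $\|AU^Te_j\|\le C\sqrt\nu$. For $\|\Delta\|\le c_0\theta$, Lemma 4 and (11) give

$$\|\Delta^+\|\le C\sqrt\nu\|\Delta\|+C\|\Delta\|^2/\theta+O_p(r_1).$$

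After decreasing $c_0$, this is at most $\|\Delta\|/2+O_p(r_1)$, with a remainder that does not depend on $\Delta$.

Initially $\|\Delta\|\le\max_j\|\ell_j\|^2+O_p(r_1)$, which is both $O_p(1)$ and $o_p(\theta)$. Since $r_1=o(\theta)$, all iterates stay in $\{\|\Delta\|\le c_0\theta\}$ with probability tending to one. After the prescribed number of updates, $\|\Delta\|=O_p(1/n+r_1)=O_p(r_1)$. The second claim now follows from Lemma 3. □

## APPENDIX C. ALGORITHM FOR WEAK FACTOR ANALYSIS

The inputs of Section 2.3 are computed as follows. Here $\operatorname{diag}$ sets the off-diagonal entries of a matrix to zero.

**Step 1. (Loadings)** Put $D=\operatorname{diag}(S_1)$. Let $V$ contain $m$ leading orthonormal eigenvectors of $D^{-1/2}S_1D^{-1/2}$. Set $\hat\Lambda=D^{1/2}V$ and $A_2=D^{-1}\hat\Lambda$.

**Step 2. (Idiosyncratic variances)** Start from $\Psi=\operatorname{diag}(S_2)$ and apply the update

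$$\Psi\leftarrow\Psi+\operatorname{diag}\{R(S_2-\Psi,A_2)(S_2-\Psi)\}$$

a total of $\lceil\log_2n\rceil$ times. Call the result $\hat\Phi$.

**Step 3. (Efficient weights)** Set $A_3=\hat\Phi^{-1}\hat\Lambda$.

## REFERENCES

[1] Bai J., Li K. (2012) Statistical analysis of factor models of high dimension, *Annals of Statistics*, **40** 436–465.

[2] Bartlett M. S. (1937) The statistical conception of mental factors, *British Journal of Psychology*, **28** 97–104.

[3] Blumensath T., Davies M. E. (2009) Iterative hard thresholding for compressed sensing, *Applied and Computational Harmonic Analysis*, **27** 265–274.

[4] Butucea C., Ndaoud M., Stepanova N. A., Tsybakov A. B. (2018) Variable selection with Hamming loss, *Annals of Statistics*, **46** 1837–1875.

[5] Ćevid D., Bühlmann P., Meinshausen N. (2020) Spectral deconfounding via perturbed sparse linear models, *Journal of Machine Learning Research*, **21**(232) 1–41.

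[6] Davidson K. R., Szarek S. J. (2001) Local operator theory, random matrices and Banach spaces, In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 317–366.

[7] Fan J., Ke Y., Wang K. (2020) Factor-adjusted regularized model selection, *Journal of Econometrics*, **216** 71–85.

[8] Fan J., Lou Z., Yu M. (2024) Are latent factor regression and sparse regression adequate?, *Journal of the American Statistical Association*, **119** 1076–1088.

[9] Fuller W. A. (1987) *Measurement Error Models*, Wiley.

[10] Genovese C. R., Jin J., Wasserman L., Yao Z. (2012) A comparison of the lasso and marginal regression, *Journal of Machine Learning Research*, **13** 2107–2143.

[11] Kneip A., Sarda P. (2011) Factor models and variable selection in high-dimensional regression analysis, *Annals of Statistics*, **39** 2410–2447.

[12] Miao W., Hu W., Ogburn E. L., Zhou X.-H. (2023) Identifying effects of multiple treatments in the presence of unmeasured confounding, *Journal of the American Statistical Association*, **118** 1953–1967.

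[13] Ndaoud M., Tsybakov A. B. (2020) Optimal variable selection and adaptive noisy compressed sensing, *IEEE Transactions on Information Theory*, **66** 2517–2532.

[14] Roy S., Tewari A., Zhu Z. (2022) High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective, arXiv:2201.01508.

[15] Rudelson M., Vershynin R. (2013) Hanson–Wright inequality and sub-Gaussian concentration, *Electronic Communications in Probability*, **18**(82) 1–9.

[16] Tibshirani R. (1996) Regression shrinkage and selection via the lasso, *Journal of the Royal Statistical Society, Series B*, **58** 267–288.

[17] Wainwright M. J. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Transactions on Information Theory*, **55** 2183–2202.

[18] Zhang A. R., Cai T. T., Wu Y. (2022) Heteroskedastic PCA: algorithm, optimality, and applications, *Annals of Statistics*, **50** 53–80.

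[19] Zhang K., Ng C. T. (2020) Adaptive LASSO regression against heteroscedastic idiosyncratic factors in the covariates, *Statistics and Its Interface*, **13** 65–75.

[20] Zhang T. (2013) Multi-stage convex relaxation for feature selection, *Bernoulli*, **19** 2277–2293.

[21] Zou H. (2006) The adaptive lasso and its oracle properties, *Journal of the American Statistical Association*, **101** 1418–1429.
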